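# The Exact Cost in Width and Curvature of Difference-of-Convex Energies for Iterative Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-of-convex (DC) energies admit closed-form reasoning steps when they consist of a quadratic $\frac\rho2|x|^2$ minus a shallow ReLU network with nonnegative output weights. Tschernutter, Diego-Castro and Kasiński showed that such energies approximate every "convexly-regular" function. They verified this hypothesis only in dimension one and gave no rate. We remove the hypothesis and determine the cost of approximation in every dimension $n\ge2$. With $N$ neurons and curvature $\rho\le\bar\rho$, the worst-case uniform error on the Hölder ball of order $s<(n+4)/2$ is, up to constant factors,
$$N^{-s/n}+\bar\rho^{\,-2s/(n+4-2s)}.$$
For $(n+4)/2<s<2n$, bounded curvature suffices and the error is of order $N^{-s/n}$. The sign constraint therefore costs only a constant factor in width. Its price is paid in curvature, where the critical smoothness is half a derivative above the threshold for norm-bounded signed networks.

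## 1 Introduction

Energy-based reasoning treats the answer to a problem as a minimizer of a learned energy [4]. The energy must be expressive and also cheap to minimize. DCAReasoner [14] meets the second requirement through a sign constraint, its Assumption 1. For a fixed problem instance, and after normalizing the inner weights, the energy is
$$E(x)=\frac\rho2|x|^2-\langle\xi,x\rangle-\omega-\sum_{i=1}^Na_i\,\sigma(\langle\theta_i,x\rangle-t_i),\qquad \rho>0,\quad a_i\ge0,\quad|\theta_i|=1,\tag{1}$$
where $\sigma=\max(\cdot,0)$. We call $N$ the *width* and $\rho$ the *curvature*. Where $E$ is differentiable, a step of the DC algorithm (DCA) is $x\mapsto x-\rho^{-1}\nabla E(x)$. The width thus sets the cost of a reasoning step, and the curvature sets its length.

Theorem 2 of [14] states that these energies approximate every convexly-regular function on a compact convex set. It leaves three questions open: (i) which functions are convexly-regular when $n\ge2$, (ii) how many neurons are needed, and (iii) how large $\rho$ must be. This paper contributes the following.

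1. Every continuous function is convexly-regular (Corollary 1).
2. We find the exact order of the curvature needed to reach a given accuracy on Hölder classes. Its critical smoothness is $(n+4)/2$.
3. A single energy attains the optimal curvature and the optimal width together, with no logarithmic loss (Theorem 1).
4. These energies can be chosen so that DCA stops at a strict local minimum after polynomially many steps. The curvature bound also gives a lower bound on iteration counts (Theorem 2).

## 2 Related Work

**Convex and Weakly Convex Networks.** Deep input convex networks [1] approximate all convex functions [2], and [5] studies which convex functions shallow ones implement. Park and Kim [10] obtain rates for semiconvex targets by subtracting a quadratic from a max-affine function or a deep input convex network. Those models are richer than (1), whose polyhedral part is a sum of ridge functions.

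**Signed Shallow Networks.** Without sign constraints, the rate $N^{-s/n}$ was proved in $L^2$ by Petrushev [11]. In the uniform norm it was proved by Yang and Zhou [15] and by Mao, Siegel and Xu [8]. These results cover $s\le(n+3)/2$, and [8] records the lower bound $(N\log N)^{-s/n}$. Under a bound $V$ on the total weight, the estimate in [15] contains the further term $V^{-2s/(n+3-2s)}$. None of these upper bounds applies to (1).

**Tools.** Lemma 1 rests on the ridge expansion in [11]. Lemma 3 uses a standard oscillation estimate from the theory of Marcinkiewicz–Zygmund inequalities [3]. Lemma 5 adapts the zonoid sparsification of Matoušek [9] and Siegel [12] to measures with few directions. Lemma 6 uses ridge profiles with vanishing moments, as in [13]. Lemma 7 adapts the classical catalecticant rank method [6]. It does not use the signs and serves to make Theorem 1 two-sided. The main new steps are the positive decomposition in Lemma 4 and the curvature bound in Lemma 6.

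## 3 Sign-Constrained DC Energies

### 3.1 Setting

Let $n\ge2$, and let $\mathbb X\subset\mathbb R^n$ be compact and convex with nonempty interior. We write $\|\cdot\|_\infty$ for the uniform norm on $\mathbb X$ and $B_r$ for the closed ball of radius $r$ about $0$. The unit sphere $\mathbb S$ carries its uniform probability measure $d\theta$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $n$, $s$ and $\mathbb X$.

For $s=m+\beta$ with $m\in\mathbb N_0$ and $0<\beta\le1$, let $\mathcal H^s$ be the unit ball of $C^{m,\beta}(\mathbb R^n)$.

**Definition 1.** Let $\mathcal E(N,\bar\rho)$ be the set of energies (1) with width at most $N$ and $\rho\le\bar\rho$. Put
$$\operatorname{err}_s(N,\bar\rho)=\sup_{f\in\mathcal H^s}\ \inf_{E\in\mathcal E(N,\bar\rho)}\|f-E\|_\infty,\qquad s_*=\frac{n+4}2.$$

Translating and dilating $\mathbb X$ changes curvatures and Hölder norms only by constant factors. We therefore assume $\mathbb X\subseteq B_{1/2}$ for upper bounds and $\mathbb X\supseteq B_3$ for lower bounds.

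### 3.2 Positive Ridge Decompositions

Let $I=[-\frac12,\frac12]$. A *density* is a function $w(\theta,t)$ that is a polynomial in $t$ with coefficients in $L^2(\mathbb S)$. Its degree is its degree in $t$. Define
$$\mathcal Nw(x)=\int_{\mathbb S}\int_I\sigma(\langle\theta,x\rangle-t)\,w(\theta,t)\,dt\,d\theta,\qquad
\|w\|^2=\int_{\mathbb S}\int_0^{2\pi}w(\theta,\cos\varphi)^2\sin^{4n}\!\varphi\,d\varphi\,d\theta.$$
Note that $\int_{\mathbb S\times I}|w|\le C\|w\|$. We write $F\equiv G$ if $F-G$ is affine on $B_{1/2}$.

**Lemma 1.** *Every polynomial $p$ of degree at most $\lambda\ge1$ satisfies $p\equiv\mathcal Nw$ for a density of degree at most $\lambda$ with $\|w\|\le C\lambda^{(n+3)/2}\|p\|_{L^2(B_1)}$.* (Proof in Appendix A.1.)

This density changes sign. One could add its maximum over $t$ in each direction, but that can multiply its mass by $\lambda^{1/2}$ and spoil the rate in $N$. We instead climb to a constant through increasingly smooth envelopes.

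**Lemma 2.** *Let $w$ have degree at most $2^k$, and let $L=\lfloor k/2\rfloor+1$. There are densities $w_0=w,w_1,\dots,w_L$ with $w_l\le w_{l+1}$ on $\mathbb S\times I$ and*
$$\deg w_l\le2^{k-2l},\qquad\|w_l\|\le C\min\{2^{5l/4},2^{k/2}\}\,\|w\|.$$
*In particular, $w_L$ does not depend on $t$.* (Proof in Appendix A.2.)

Later increments $w_{l+1}-w_l$ may carry more mass, but their low degree lets us move them to fewer directions. For $0<\kappa\le1$, choose $\kappa2^{-j}$-nets $\Theta_j\subset\mathbb S$ with $O_\kappa(2^{j(n-1)})$ points. Include in $\Theta_0$ the coordinate directions and the directions of their pairwise sums and differences.

For a finite positive measure $\mu$ on $\mathbb S\times I$, put $F_\mu(x)=\int\sigma(\langle\theta,x\rangle-t)\,d\mu(\theta,t)$, and write $|\mu|$ for its mass.

**Lemma 3.** *Let $d$ be a density that is nonnegative on $\mathbb S\times I$ and has degree at most $m$, where $1\le m\le2^j$. Then $\mathcal Nd\equiv F_\mu+\mathcal Ne$ for a positive measure $\mu$ on $\Theta_j\times I$ and a density $e$ of degree at most $m$, with*
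$$|\mu|\le C\|d\|,\qquad\|e\|\le C\kappa m2^{-j}\|d\|.$$
*The constant does not depend on $\kappa$.* (Proof in Appendix A.3.)

The remainders are signed, but they are small enough to be fed back into the same construction.

**Lemma 4.** *There is $\kappa=\kappa(n)$ such that every density $w$ of degree at most $2^k$ satisfies*
$$\mathcal Nw\equiv\frac\rho2|x|^2-\sum_{j=0}^kF_{\mu_j},\qquad0\le\rho\le C2^{k/2}\|w\|,\qquad|\mu_j|\le C2^{5(k-j)/4}\|w\|,$$
*with positive measures $\mu_j$ on $\Theta_j\times I$.* (Proof in Appendix A.4.)

We fix this $\kappa$ from now on.

## 4 Approximation Guarantees

### 4.1 Sparsification and Lower Bounds

A positive measure with few directions can be replaced by few neurons with positive weights.

**Lemma 5.** *Let $\mu$ be a finite positive measure on $\Theta\times I$, where $\Theta\subset\mathbb S$ has at most $M$ points, and let $N\ge8M$. There is a positive measure $\mu'$ with at most $N$ atoms and $|\mu'|=|\mu|$ such that*
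$$\sup_{B_{1/2}}|F_\mu-F_{\mu'}|\le C|\mu|\,M^{3/2}N^{-2}\sqrt{\log(2+N^{n-1}/M^n)}.$$
(Proof in Appendix A.5.)

The next lemma holds at every width and is specific to the sign constraint.

**Lemma 6.** *For every sufficiently large $\lambda$ there is $f_\lambda\in\mathcal H^s$ such that every energy (1) with $\|f_\lambda-E\|_\infty\le c\lambda^{-s}$ has $\rho\ge c\lambda^{s_*-s}$.* (Proof in Appendix A.6.)

**Lemma 7.** *For all $s>0$, $N\ge1$ and $\bar\rho>0$, we have $\operatorname{err}_s(N,\bar\rho)\ge cN^{-s/n}$. This remains true if $\rho$ and the $a_i$ may be arbitrary reals.* (Proof in Appendix A.7.)

### 4.2 The Width–Curvature Law

**Theorem 1.** *Let $n\ge2$.*

1. *If $0<s<s_*$, then for all $N\ge1$ and $\bar\rho\ge1$,*
$$\operatorname{err}_s(N,\bar\rho)\asymp N^{-s/n}+\bar\rho^{\,-2s/(n+4-2s)}.$$
2. *If $s_*<s<2n$, there is a constant $\rho_0$ such that $\operatorname{err}_s(N,\bar\rho)\asymp N^{-s/n}$ for all $N\ge1$ and $\bar\rho\ge\rho_0$.*

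*Proof.* The lower bounds follow from Lemma 7 and, in part 1, from Lemma 6 with $\lambda=C\bar\rho^{\,1/(s_*-s)}$ for a large constant $C$.

For the upper bounds, let $s<2n$ and $f\in\mathcal H^s$. Jackson's theorem gives polynomials $p_k$ of degree at most $2^k$ with $|f-p_k|\le C2^{-ks}$ on $B_1$. Fix an integer $K\ge0$. Apply Lemmas 1 and 4 to $p_0$ and to $p_k-p_{k-1}$ for $1\le k\le K$, and add the results. This gives $p_K\equiv\frac\rho2|x|^2-\sum_{j\le K}F_{\mu_j}$ with
$$\rho\le C\sum_{k=0}^K2^{k(s_*-s)},\qquad|\mu_j|\le C\sum_{k=j}^K2^{5(k-j)/4}\,2^{k((n+3)/2-s)}.\tag2$$

Choose integers $M_j\asymp2^{j(n-1)}$ with $M_j\ge|\Theta_j|$, and put $\eta=\min\{2n-s,\frac14\}$. Since $\frac32(n-1)-\frac54\ge\frac14$,
$$|\mu_j|M_j^{3/2}\le C\sum_{k=j}^K2^{k(2n-s)}2^{-(k-j)/4}\le C(K-j+1)\,2^{K(2n-s)}2^{-\eta(K-j)}.\tag3$$

Apply Lemma 5 to $\mu_j$ with
$$N_j=8M_j+\lceil2^{Kn-\eta(K-j)/4}\rceil.$$
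The total width is at most $C2^{Kn}$. Because $N_j^{n-1}/M_j^n\le C2^{n(n-1)(K-j)}$, the logarithm in Lemma 5 is at most $C(K-j+1)$. The total sparsification error is therefore at most
$$C2^{-Ks}\sum_{j\le K}(K-j+1)^{3/2}2^{-\eta(K-j)/2}\le C2^{-Ks}.$$
Finally, add $2^{-Ks}$ to $\rho$ to make it positive. We obtain an energy with error at most $C2^{-Ks}$, width at most $C2^{Kn}$, and curvature bounded as in (2).

That curvature bound is $C2^{K(s_*-s)}$ for $s<s_*$, and a constant $\rho_0$ for $s>s_*$. Take the largest $K$ for which these bounds respect both budgets. If there is none, the claimed rate is bounded below by a constant, and $E=\frac\rho2|x|^2$ with small $\rho$ suffices. ∎

At $s=s_*$, the same proof gives the upper bound $C(N^{-s/n}+e^{-c\bar\rho})$.

For $s\ge2n$, part 2 gives every exponent below $2$, and the exponent $2$ cannot be exceeded. Indeed, take a smooth target equal to $-cx_1^2$ on $\mathbb X$. A fixed segment in $\mathbb X$ parallel to the first axis contains a piece of length $c/N$ on which $E$ is a convex quadratic. A second difference on that piece shows that the error is at least $cN^{-2}$.

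In [14], $f$ is called *convexly-regular* if for every $\epsilon>0$ it is within $\epsilon$ of some $\frac\rho2|x|^2-r$, where $r$ is convex and within $\epsilon$ of a convex shallow ReLU network.

**Corollary 1.** *Every continuous function on a compact convex subset of $\mathbb R^n$ is convexly-regular and is a uniform limit of energies (1).*

*Proof.* For $n=1$ this follows from [14, Theorems 2 and 3]. For $n\ge2$, the upper bound above does not use the interior of $\mathbb X$, and smooth functions are dense in $C(\mathbb X)$. For an approximant $E$, the function $r=\frac\rho2|x|^2-E$ is itself a convex shallow network. ∎

## 5 Consequences for the DCA Routine

Write (1) as $E=\frac\rho2|x|^2-h$ with $h$ convex. The routine of [14] sets $x_{k+1}=v_k/\rho$, where $v_k\in\partial h(x_k)$ is $\xi$ plus the slopes of all neurons whose argument at $x_k$ is nonnegative. Convexity of $h$ gives
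$$E(x_{k+1})\le E(x_k)-\frac\rho2|x_{k+1}-x_k|^2.\tag4$$

Ties require care. For $E(x)=\frac12x^2+x-\sigma(x)$, the point $0$ is fixed but is not a local minimum. The local optimality asserted in [14, Lemma 4] therefore needs an extra condition, which our approximants can be made to satisfy.

**Theorem 2.**

1. *The upper bounds in Theorem 1 are attained by energies on which DCA, from every starting point, reaches a strict local minimum in $\mathbb R^n$ within $CN^6$ steps.*
2. *Let $s<s_*$ and let $\epsilon>0$ be sufficiently small. There is $f\in\mathcal H^s$ with the following property. Let $\ell$ be affine with $\|\ell\|_\infty\le1$, and let $E$ be any energy (1) with $\|f+\ell-E\|_\infty\le\epsilon$. Then every DCA run with $x_0,x_T\in\mathbb X$ satisfies*
$$T\ge c\,|x_T-x_0|^2\,\epsilon^{-(n+4-2s)/(2s)}.$$

(Proof in Appendix A.8.)

## 6 Conclusion

The scalable energies of [14] are universal in every dimension. For $s<2n$, they need the same order of width as energies with unrestricted signs. For $s<(n+4)/2$, accuracy $\epsilon$ requires curvature of order $\epsilon^{-(n+4-2s)/(2s)}$ in the worst case, and additional neurons cannot reduce it.

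**Limitations.** The dimension is fixed and the constants depend on it. We do not determine the exact curvature term at $s=s_*$, or possible subpolynomial factors in the rate for $s\ge2n$. Like [14, Theorem 2], the results concern approximation in $x$ for a fixed problem instance, and they do not address training.

## References

[1] B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

[2] Y. Chen, Y. Shi, and B. Zhang. Optimal control via neural networks: A convex approach. *ICLR*, 2019.

[3] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[4] Y. Du, S. Li, J. Tenenbaum, and I. Mordatch. Learning iterative reasoning through energy minimization. *ICML*, 2022.

[5] A. Gagneux, M. Massias, E. Soubies, and R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017.

[6] A. Iarrobino and V. Kanev. *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.

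[7] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44, 2015.

[8] T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[9] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 177, 1996.

[10] Y. Park and Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325.

[11] P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.*, 30, 1998.

[12] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[13] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[14] D. Tschernutter, D. Diego-Castro, and M. Kasiński. A difference-of-convex functions approach to energy-based iterative reasoning. *NeurIPS*, 2025.

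[15] Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.*, 2025.

## A Mathematical Appendix

### A.1 Proof of Lemma 1

Let $U_m$ be the orthonormal polynomials on $[-1,1]$ for the weight $(1-t^2)^{(n-1)/2}$. Put $A_m(\theta)=\int_{B_1}p(x)U_m(\langle\theta,x\rangle)\,dx$. Petrushev's expansion [11, Theorem 3.1] states that
$$p(x)=\sum_{m\le\lambda}\nu_m\int_{\mathbb S}A_m(\theta)U_m(\langle\theta,x\rangle)\,d\theta,\qquad\|p\|_{L^2(B_1)}^2=\sum_m\nu_m\|A_m\|_2^2,$$
with constants $0<\nu_m\le C(m+1)^{n-1}$.

Set $w=\sum_m\nu_mA_m(\theta)U_m''(t)$. Taylor's formula at $t=-\frac12$ gives $p\equiv\mathcal Nw$. The $U_m''$ are orthogonal for the weight $(1-t^2)^{(n+3)/2}$, with norms $O(m^2)$. The weight in $\|w\|^2$ is $2(1-t^2)^{2n-1/2}$, and $2n-\frac12\ge\frac{n+3}2$. Hence
$$\|w\|^2\le C\lambda^4\sum_m\nu_m^2\|A_m\|_2^2\le C\lambda^{n+3}\|p\|_{L^2(B_1)}^2.\qquad∎$$

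### A.2 Proof of Lemma 2

Fix $\theta$ and put $\lambda=2^k$. The function
$$T(\varphi)=(4/3)^n\,w(\theta,\cos\varphi)\sin^{2n}\varphi$$
is an even trigonometric polynomial of degree at most $\lambda+2n$. It satisfies $|T(\varphi)|\ge|w(\theta,\cos\varphi)|$ whenever $\cos\varphi\in I$. With distances taken on the circle, define the Peetre-type maximal functions
$$u_l(\varphi)=\max_\psi\frac{|T(\psi)|}{1+r_l|\varphi-\psi|},\qquad r_l=\lambda2^{-5l/2}.$$
They are even, they increase with $l$, and they dominate $|T|$.

A nonnegative periodic Lipschitz function $G$ satisfies $\max G\le\int(G+|G'|)$. Apply this to $G(\psi)=T(\psi)^2(1+r_l|\varphi-\psi|)^{-2}$ and integrate in $\varphi$. Bernstein's inequality $\|T'\|_2\le C\lambda\|T\|_2$ and the bound $r_l\le\lambda$ give
$$\|u_l\|_2^2\le C\lambda\min\{1,r_l^{-1}\}\,\|T\|_2^2.\tag5$$

Let $J_l$ be a Jackson kernel of degree at most $\lambda4^{-l}$, taken constant if this number is below $1$. It is even and nonnegative, has integral $1$, and satisfies $\int|\psi|J_l(\psi)\,d\psi\le C4^l/\lambda$. The triangle inequality gives
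$$\frac{u_l(\varphi)}{1+r_l|\psi|}\le u_l(\varphi-\psi)\le(1+r_l|\psi|)\,u_l(\varphi).$$
Integrating against $J_l$, and using Jensen's inequality on the left, we obtain
$$\frac{u_l}{1+\delta_l}\le u_l*J_l\le(1+\delta_l)\,u_l,\qquad\delta_l=C2^{-l/2}.\tag6$$

Put $\gamma_1=1+\delta_1$ and $\gamma_{l+1}=\gamma_l(1+\delta_l)(1+\delta_{l+1})$. These numbers are bounded because $\sum_l\delta_l<\infty$. For $l\ge1$, define
$$w_l(\theta,\cos\varphi)=\gamma_l\,(u_l*J_l)(\varphi).$$
This is a polynomial in $\cos\varphi$ of the required degree. By (6), $w_1\ge|T|$ and $w_{l+1}\ge w_l$ for $l\ge1$. Integrating (5) over $\theta$ gives the norm bounds. ∎

### A.3 Proof of Lemma 3

Put $\delta=\kappa2^{-j}$, and let $\pi:\mathbb S\to\Theta_j$ be a measurable nearest-point map. Let $\Pi\subset L^2(\mathbb S)$ be the space of polynomials of degree at most $m+2$. Define $Z:\Pi\to L^2(\mathbb S)$ by $ZY=Y-Y\circ\pi$.

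By Sobolev's inequality on the cap of radius $\delta$ about $\theta$, the value $|ZY(\theta)|^2$ is at most $C$ times the average of $\sum_{a=1}^n\delta^{2a}|\nabla^aY|^2$ over that cap. Integrate in $\theta$, and use $\|\nabla^aY\|_2\le Cm^a\|Y\|_2$ and $\delta m\le1$. This gives $\|Z\|\le C\delta m$.

Let $\mu$ be the image of the measure $d(\theta,t)\,d\theta\,dt$ on $\mathbb S\times I$ under $(\theta,t)\mapsto(\pi(\theta),t)$. Put $e(\cdot,t)=Z^*d(\cdot,t)$. The bounds on $|\mu|$, $\deg e$ and $\|e\|$ follow at once.

Write $d=\sum_{a\le m}d_a(\theta)t^a$. For $x\in B_{1/2}$, the function $Y_a(\theta)=\int_I\sigma(\langle\theta,x\rangle-t)\,t^a\,dt$ belongs to $\Pi$. Therefore
$$\mathcal Nd(x)-F_\mu(x)=\sum_a\langle d_a,ZY_a\rangle=\sum_a\langle Z^*d_a,Y_a\rangle=\mathcal Ne(x).\qquad∎$$

### A.4 Proof of Lemma 4

*One pass.* Lemma 2 gives $w=w_L-\sum_{l<L}(w_{l+1}-w_l)$.

We have $\mathcal Nw_L\equiv\frac12x^\top Qx$, where $Q=\int w_L\,\theta\theta^\top d\theta$. Put $\rho=n\max_{a,b}|Q_{ab}|\le C2^{k/2}\|w\|$. The matrix $\rho\,\mathrm{Id}-Q$ is diagonally dominant with nonnegative diagonal. Its quadratic form is therefore a nonnegative combination of the functions $x_a^2$ and $(x_a\pm x_b)^2$. Hence $\mathcal Nw_L\equiv\frac\rho2|x|^2-F_\mu$ for a positive measure $\mu$ on $\Theta_0\times I$ with $|\mu|\le C\rho$.

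For $0\le l<L$, apply Lemma 3 to $w_{l+1}-w_l$ with $m=2^{k-2l}$ and $j=k-l$. Altogether,
$$\mathcal Nw\equiv\frac\rho2|x|^2-\sum_{j\le k}F_{\mu_j}-\sum_{l<L}\mathcal Ne_l.$$
Here $\rho$ and the $\mu_j$ obey the bounds of Lemma 4, and
$$\deg e_l\le2^{k-2l},\qquad\|e_l\|\le C\kappa2^{l/4}\|w\|.$$
All these constants are independent of $\kappa$.

*Iteration.* To a density $v$ with degree bound $2^i$, assign the cost $2^{i/2}\|v\|$. The remainders $-e_l$ have total cost at most $C\kappa\sum_l2^{-3l/4}$ times the cost of $w$. Fix $\kappa$ so that this factor is at most $\frac12$. Apply the same pass to every remainder, and repeat indefinitely. The costs of all processed densities sum to at most $2\cdot2^{k/2}\|w\|$.

A pass with degree bound $2^i\le2^k$ and cost $\Gamma$ adds at most $C\Gamma$ to $\rho$. To $|\mu_j|$ it adds at most
$$C2^{5(i-j)/4-i/2}\,\Gamma\le C2^{5(k-j)/4-k/2}\,\Gamma.$$
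So the curvatures converge, the measures converge in total variation, and the limits obey the stated bounds. The contribution of the unprocessed remainders tends uniformly to zero on $B_{1/2}$, since $|\mathcal Nv|\le C\|v\|$ there. Affine functions form a closed subspace, so the identity passes to the limit. ∎

### A.5 Proof of Lemma 5

We use the following theorem of Lovett and Meka [7].

> Let $v_i\in\mathbb R^q$, $y^0\in[-1,1]^q$ and $\tau_i\ge0$ satisfy $\sum_ie^{-\tau_i^2/16}\le q/16$. Then some $y\in[-1,1]^q$ has at least $q/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle y-y^0,v_i\rangle|\le\tau_i|v_i|$ for all $i$.

Their statement has finitely many vectors and coordinates arbitrarily close to $\pm1$. Compactness gives this form, also for countably many vectors.

By rounding $t$ to a fine grid, we may assume that $\mu$ has finitely many atoms. Put $A=|\mu|$, and suppose there are $m>N$ atoms. At least $m/2$ of them are *light*, meaning that their weight is at most $2A/m$. In each direction, cut $I$ into $\lfloor m/(8M)\rfloor$ equal intervals. Inside each interval, group the light atoms into consecutive triples. At most $m/4$ light atoms are left over, so there are $q\ge m/12$ triples.

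Consider a triple $t_1<t_2<t_3$ in direction $\theta$, with $t_2=\beta t_1+(1-\beta)t_3$. We add to it the signed measure
$$z\big(\beta\delta_{t_1}-\delta_{t_2}+(1-\beta)\delta_{t_3}\big),$$
which preserves the mass. The values of $z$ that keep all three weights nonnegative form an interval of length at most $6A/m$ that contains $0$. At either endpoint an atom disappears. Parametrize this interval affinely by $[-1,1]$, and let $y^0\in[-1,1]^q$ correspond to $z=0$ in all triples.

The change in $F_\mu(x)$ is $\langle y-y^0,v(x)\rangle$. Each coordinate of $v$ is a $3A/m$-Lipschitz tent function of $\langle\theta,x\rangle$, supported on $[t_1,t_3]$. Tents in the same direction have disjoint supports. With $h=M/m$, it follows that
$$|v(x)|\le C\sqrt M\,\frac Am\,h,\qquad|v(x)-v(x')|\le C\sqrt M\,\frac Am\,|x-x'|.$$

For $i\ge0$, take a $2^{-i}h$-net of $B_{1/2}$ with at most $(C2^i/h)^n$ points. At level $0$, use the vectors $v(x)$ for $x$ in the net. At level $i\ge1$, use $v(x)-v(x')$, where $x'$ is a nearest point of the preceding net. The thresholds
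$$\tau_i=C\sqrt{(i+1)\log(2+h^{-n}/m)}$$
at level $i$ satisfy the hypothesis of the theorem when $C$ is large. Summing along the nets, we find that the resulting $y$ changes $F_\mu$ on $B_{1/2}$ by at most
$$CAM^{3/2}m^{-2}\sqrt{\log(2+m^{n-1}/M^n)}.$$
It also removes at least $m/24$ atoms. Repeat until at most $N$ atoms remain. The successive values of $m$ decrease geometrically and all exceed $N$, so the errors sum to the stated bound. ∎

### A.6 Proof of Lemma 6

Let $\mathcal Ru(\theta,t)$ denote the integral of $u$ over the hyperplane $\langle\theta,x\rangle=t$. For an energy (1) and a smooth $u$ supported in $B_3$,
$$\int E\,\Delta u=n\rho\int u-\sum_ia_i\,\mathcal Ru(\theta_i,t_i).\tag7$$

*Step 1: hyperplanes near the origin carry little weight.* Take a smooth $\zeta\ge0$ that is supported in $B_3$ and equals $1$ on $B_2$. For $\lambda^{-1}\le h\le1$, apply (7) to $u=h^{-n}\zeta(\cdot/h)$. We have $\mathcal Ru\ge0$ everywhere and $\mathcal Ru\ge c/h$ for $|t|\le h$. Since all $a_i\ge0$,
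$$\sum_{|t_i|\le h}a_i\le Ch\,(\rho+\lambda^2\|E\|_\infty).$$
Summing over dyadic values of $h$ gives
$$\sum_{|t_i|\le1}\frac{a_i\lambda}{(1+\lambda|t_i|)^2}\le C(\rho+\lambda^2\|E\|_\infty).\tag8$$

*Step 2: a test function with small Radon transform.* Fix $0\ne\Psi\in C_c^\infty(-1,1)$ and put $\psi=\Psi^{(n+2)}$. Choose $t_0$ and $\delta>0$ with $|\psi''|\ge c$ on $[t_0-\delta,t_0+\delta]$. Let $\{\vartheta_j\}$ be a maximal $\delta/\lambda$-separated subset of $\mathbb S$. Let $\chi$ be smooth, supported in $\frac12<|x|<1$, and equal to $1$ on some open ball. For signs $\varepsilon_j$, set
$$v=\sum_j\varepsilon_jv_j,\qquad v_j(x)=\lambda\,\chi(x)\,\psi(\lambda\langle\vartheta_j,x\rangle).$$

Fix $(\theta,t)$, and let $\beta_j$ be the sine of the angle between $\theta$ and $\vartheta_j$. The trivial bound, together with $n+2$ integrations by parts inside the hyperplane, gives
$$|\mathcal Rv_j(\theta,t)|\le C\lambda(1+\lambda\beta_j)^{-n-2}.$$
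This integral vanishes unless $|t|\le1$ and $|t|\sqrt{1-\beta_j^2}\le\lambda^{-1}+\beta_j$. These two conditions imply $1+\lambda|t|\le2(1+\lambda\beta_j)$. Separation gives $\sum_j(1+\lambda\beta_j)^{-n}\le C$. Hence
$$|\mathcal Rv(\theta,t)|\le C\lambda(1+\lambda|t|)^{-2}\,\mathbf 1_{|t|\le1}.$$
In particular $|\int v|\le C$. By (7) and (8), for every choice of signs,
$$\Big|\int E\,\Delta v\Big|\le C(\rho+\lambda^2\|E\|_\infty).\tag9$$

*Step 3: choice of signs.* For $x\in\operatorname{supp}\chi$, at most $C\lambda^{n-2}$ indices satisfy $|\langle\vartheta_j,x\rangle|\le1/\lambda$. Thus
$$\sum_j|\nabla\Delta v_j(x)|^2\le C\lambda^{n+6}.$$

For large $\lambda$, the set $\{\theta\in\mathbb S:\lambda\langle\theta,x\rangle=t_0\}$ is an $(n-2)$-sphere of radius at least $\frac12$. At least $c\lambda^{n-2}$ of the $\vartheta_j$ lie within $\delta/\lambda$ of it. On the ball where $\chi=1$, this gives
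$$\sum_j|\Delta v_j(x)|^2\ge c\lambda^{n+4}.$$

For independent uniform signs, Khintchine's inequality now yields
$$\mathbb E\|\Delta v\|_1\ge c\lambda^{s_*},\qquad\mathbb E\|\nabla\Delta v\|_1\le C\lambda^{s_*+1}.$$
Take $h=\delta'/\lambda$ with a small constant $\delta'$. Some choice of signs then satisfies
$$\|\Delta v\|_1-2h\|\nabla\Delta v\|_1\ge c\lambda^{s_*}.\tag{10}$$

*Step 4: the target.* Let $g$ be the convolution of $\operatorname{sign}(\Delta v)$ with a standard even mollifier supported in $B_h$. Then $|g|\le1$, and $f_\lambda=b\lambda^{-s}g$ belongs to $\mathcal H^s$ for a constant $b>0$. By (10),
$$\int g\,\Delta v\ge\|\Delta v\|_1-h\|\nabla\Delta v\|_1\ge\tfrac12\|\Delta v\|_1.$$
Suppose that $\|f_\lambda-E\|_\infty\le b\lambda^{-s}/4$. Then $\|E\|_\infty\le2b\lambda^{-s}$ and
$$\int E\,\Delta v\ge\tfrac14b\lambda^{-s}\|\Delta v\|_1\ge c\lambda^{s_*-s}.$$
Inequality (9) gives $c\lambda^{s_*-s}\le C(\rho+\lambda^{2-s})$. Since $s_*>2$, the claim follows for large $\lambda$. ∎

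### A.7 Proof of Lemma 7

We construct a linear map from functions to matrices that annihilates quadratics and sends each neuron to a matrix of rank at most two.

*Step 1: test functions.* Let $\lambda$ be a large integer and put $p=n+4$. For integers $2\lambda<m\le4\lambda$, define
$$q_m(t)=T_{2m}(t)\,(1-t^2)_+^{\,p-1/2},$$
where $T_{2m}$ is the Chebyshev polynomial. The substitution $t=\cos\varphi$ shows that the moments of $q_m$ up to order $2\lambda$ vanish. For a homogeneous polynomial $Y$ of degree $2\lambda$, define $u_{Y,m}$ through its Fourier transform:
$$\widehat u_{Y,m}(\tau\theta)=-\lambda^{-(n+3)/2}\,\tau^2\,\widehat q_m(\tau)\,Y(\theta).$$

By the moment conditions, $\widehat q_m(\tau)=\tau^{2\lambda}\widehat G(\tau)$ for an even function $G$ supported in $[-1,1]$. So $\widehat u_{Y,m}(z)$ is a polynomial in $z$ times $\int G(t)\cos(t|z|)\,dt$. Finite propagation speed for the wave equation shows that $u_{Y,m}$ is supported in $B_1$.

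For such polynomials $Z_m$ and $u=\sum_mu_{Z_m,m}$, we claim that
$$\|u\|_2^2+\lambda^{-2}\|\nabla u\|_2^2\le C\sum_m\|Z_m\|_{L^2(\mathbb S)}^2,\qquad\|u_{Y,m}\|_2^2\ge c\|Y\|_{L^2(\mathbb S)}^2.\tag{11}$$

The $i$-th derivatives of the $T_{2m}$ are orthogonal for the weight $(1-t^2)^{i-1/2}$, with norms $O(\lambda^i)$. Leibniz's rule and interpolation therefore give $\|\sum_mz_mq_m\|_{H^a}\le C\lambda^a|z|$ for $0\le a\le n+3$. Plancherel's theorem in polar coordinates, with $a=\frac{n+3}2$ and $a=\frac{n+5}2$, gives the first bound.

For the second bound, note that $\|q_m\|_2\ge c$. Also $|\widehat q_m(\tau)|\le2|\tau|^{2\lambda}/(2\lambda)!$, which is exponentially small for $|\tau|\le\lambda/2$. Thus $\int|\tau|^{n+3}|\widehat q_m|^2\ge c\lambda^{n+3}$, which proves (11).

Since $\widehat u_{Y,m}$ vanishes to order greater than $2$ at the origin, $u_{Y,m}$ annihilates polynomials of degree at most $2$. By the Fourier slice theorem, $\mathcal Ru_{Y,m}=\lambda^{-(n+3)/2}Y(\theta)q_m''(t)$. Consequently,
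$$\int u_{Y,m}(x)\,\sigma(\langle\theta,x\rangle-t)\,dx=\lambda^{-(n+3)/2}\,Y(\theta)\,q_m(t).\tag{12}$$

*Step 2: the matrix.* Let $Y_1,\dots,Y_d$ be an $L^2(\mathbb S)$-orthonormal basis of the homogeneous polynomials of degree $\lambda$. Rotation invariance gives $\sum_aY_a^2=d$ on $\mathbb S$. Put $D=d\lambda\asymp\lambda^n$. For $a,b\le d$ and $\lambda<i,j\le2\lambda$, define symmetric $D\times D$ matrices by
$$U_{(a,i),(b,j)}=u_{Y_aY_b,\,i+j},\qquad H(g)=\int g\,U.$$
By (12) and the addition formula for $\cos(2(i+j)\varphi)$, every energy of width $N$ has $\operatorname{rank}H(E)\le2N$, whatever its signs.

We need four estimates, in which $\|\cdot\|_F$ is the Frobenius norm:
$$\int\|U\|_F^2\ge cD^2,\qquad\int\|\nabla U\|_F^2\le C\lambda^2D^2,\tag{13}$$
$$\int U^2\preceq CD\,\mathrm{Id},\qquad\|H(g)\|_F^2\le CD\,\|g\|_{L^2(B_1)}^2.\tag{14}$$
Both parts of (13) follow from (11) and $\sum_{a,b}\|Y_aY_b\|_2^2=d^2$.

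For a vector $z$, put $Z_i=\sum_az_{(a,i)}Y_a$. Then (11) gives
$$\int|Uz|^2\le C\sum_{b,j,i}\|Y_bZ_i\|_2^2=CD|z|^2,$$
which is the first part of (14).

For a matrix $W$ with $d\times d$ blocks $W^{ij}$, we have $\langle W,U\rangle=\sum_mu_{Z_m,m}$, where now $Z_m=\sum_{i+j=m}\sum_{a,b}W^{ij}_{ab}Y_aY_b$. Cauchy–Schwarz gives $\|Z_m\|_2^2\le\lambda d\sum_{i+j=m}\|W^{ij}\|_F^2$. So $\|\langle W,U\rangle\|_2^2\le CD\|W\|_F^2$, and the second part of (14) follows by duality.

*Step 3: the target.* Tile $\mathbb R^n$ by cubes $Q$ of side $h=\delta/\lambda$. Fix a smooth bump of integral $1$ supported inside the unit cube, and let $\phi_Q$ be its copy on $Q$ with unchanged height. Poincaré's inequality gives
$$\|u\|_{L^2(Q)}^2\le2h^{-n}\langle u,\phi_Q\rangle^2+Ch^2\|\nabla u\|_{L^2(Q)}^2.$$
Put $H_Q=H(\phi_Q)$. For a small fixed $\delta$, (13) yields $\sum_Q\operatorname{tr}H_Q^2\ge cD$. Bessel's inequality and (14) yield $\sum_QH_Q^2\preceq C\,\mathrm{Id}$.

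Let $g=\sum_Q\varepsilon_Q\phi_Q$ with independent uniform signs, and put $S=H(g)$. Then $\mathbb E\operatorname{tr}S^2\ge cD$. Expanding the fourth power and using $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric matrices, we get
$$\mathbb E\operatorname{tr}S^4\le3\operatorname{tr}\Big[\Big(\sum_QH_Q^2\Big)^2\Big]\le CD.$$

By the Eckart–Young theorem and Cauchy–Schwarz, the squared Frobenius distance from $S$ to the matrices of rank at most $2N$ is at least
$$\operatorname{tr}S^2-(2N\operatorname{tr}S^4)^{1/2}.$$
Choose $\lambda\asymp N^{1/n}$ with a large enough constant that this quantity has expectation at least $cD$. Fix signs that attain this bound. By (14), $\|g-E\|_{L^2(B_1)}\ge c$ for every $E$ of width at most $N$. Since $c\lambda^{-s}g\in\mathcal H^s$, rescaling proves the lemma. ∎

### A.8 Proof of Theorem 2

*Part 1.* A pure quadratic is minimized in one step. Otherwise, take the energy built at level $K$ in the proof of Theorem 1, so that $2^{Kn}\le CN$. Absorb the output weights and write its neurons as $\sigma(\langle w_i,x\rangle+b_i)$. By (3), $W=\sum_i|w_i|\le C2^{K(2n-s)}$.

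Round each $w_i$ to $\delta\mathbb Z^n$, where $\delta=2^{-K(n+s)}$, and absorb neurons with $w_i=0$ into $\omega$. This changes $E$ by at most $C2^{-Ks}$ on $\mathbb X$ and preserves the bound on $W$.

Every iterate after $x_0$ is one of the finitely many points $(\xi+\sum_{i\in J}w_i)/\rho$. These points do not depend on the biases. Perturb the biases by an arbitrarily small amount so that none of the points lies on a hyperplane $\langle w_i,x\rangle+b_i=0$. Near any fixed point, $E$ is then a strictly convex quadratic with zero gradient at that point. Every fixed point is therefore a strict local minimum.

The convex hull of these points has diameter at most $W/\rho$, and $E$ is $W$-Lipschitz on it. So $E$ varies there by at most $W^2/\rho$. Every nonzero step after the first has length at least $\delta/\rho$, and by (4) it lowers $E$ by at least $\delta^2/(2\rho)$. The number of such steps is at most
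$$2W^2/\delta^2\le C2^{6Kn}\le CN^6.$$

*Part 2.* Take $f=f_\lambda$ from Lemma 6, with $\lambda$ chosen so that its error threshold $c\lambda^{-s}$ equals $\epsilon$. The function $E-\ell$ is an energy with the same curvature as $E$, so $\rho\ge c\epsilon^{-(s_*-s)/s}$. Moreover $\|E\|_\infty\le3$. Cauchy–Schwarz and (4) give
$$|x_T-x_0|^2\le T\sum_{k<T}|x_{k+1}-x_k|^2\le\frac{2T}\rho\big(E(x_0)-E(x_T)\big)\le\frac{12T}\rho.\qquad∎$$
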